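# Distributed Sensor Activation for Fault Diagnosis with Transmission Delays: Synthesis, Complexity and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of agents diagnoses a discrete event system by switching sensors within local budgets and exchanging timestamped observations. Messages from each sender arrive in order and without loss, after an unknown but bounded number of system steps. The agents can compare timestamps but cannot count steps. Wang, Baldi, Yu and Yin left sensor activation in this architecture open. We solve it for any number of agents and two classes of policies: those that depend on the stored observations, and those in which an agent keeps and reports its whole record whenever it stores a new observation. For both classes, the least achievable diagnosis deadline is computable, and every achievable deadline is met by a computable finite-state policy whose sensor usage is minimal in its class. Deciding whether a deadline can be met is 2EXPTIME-complete for unary delay bounds and 3EXPTIME-complete for binary ones. In two neighbouring settings the problem is undecidable for two agents: without communication, and, for every fixed delay bound of at least two, when agents may use the arrival order of messages but do not report it.

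## I. Introduction

Fault diagnosis of discrete event systems (DES) asks for an unobservable fault to be detected within a bounded number of steps, by one agent [2] or by several [3]. Agents that forward observations with bounded delay were studied in [4], [5]. Wang, Baldi, Yu and Yin [1] introduced an architecture in which observations are timestamped, shared and stored. They defined $K^T$-codiagnosability, which expresses diagnosis within $K$ steps at transmission efficiency $T$, and gave a method to verify it. Their sensors are always on, and they named distributed dynamic sensor activation under delays as a problem for future work.

Dynamic sensor activation is well understood for one agent [6]–[8]. For agents that do not communicate, minimal policies are computed in [9], [10], without a budget on the sensors that may be on together. Hou, Weng and Peng [11] treat delays between an agent and its own sensors, and compute transition-based policies that are insensitive to those delays. In these works an agent does not switch sensors in response to delayed messages from another agent. Once it does, a late message can cause a missed observation, which changes the messages sent and hence the decisions of the others.

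Known positive results on delayed sharing do not cover this feedback. The methods of [12]–[14] assume a common clock, and use the fact that the state, or all but a bounded part of the past, becomes common knowledge. The result of [15] concerns processes that synchronize on shared actions. In the architecture of [1], steps are invisible and arrival times are uncertain, so no part of the past need ever become common knowledge [16]. Distributed synthesis in general is undecidable [17], and so is decentralized diagnosis with fixed sensors under certain fusion rules [18].

This paper solves the problem for two classes of policies and shows that it cannot be solved for a class lying between them. A *storage policy* uses the stored observations, ordered by timestamp, as the diagnosers of [1] do. A *history policy* also remembers the order of arrival. Under a *report policy*, an agent moreover broadcasts its whole record each time it stores a new observation. For lossless, order-preserving channels with bounded delays, the results are the following.

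- For storage and report policies, and any number of agents, the least achievable deadline is computable (cf. Theorem 1). Every achievable deadline is met by a computable finite-state policy that is minimal among all policies of its class, finite-state or not (cf. Theorem 2).
- For these two classes, solvability is 2EXPTIME-complete for unary delay bounds and 3EXPTIME-complete for binary ones (cf. Theorem 3).
- A deadline is achievable under every delay bound exactly when it is achievable without communication. With sensor budgets, this is undecidable for two agents (cf. Theorem 4).
- For history policies, solvability is undecidable for two agents and every fixed delay bound $d\ge2$ (cf. Theorem 5).

The positive results rest on one observation. The information of every agent is a bounded extension of a single *settled word*. The agents need not know this word, but a designer who tracks it can build their policies from overlapping finite tables.

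Section II fixes notation, and Section III states the problem. Section IV gives the synthesis procedure, Section V the lower bounds, and Section VI the conclusions.

## II. Preliminaries

The system is a finite nondeterministic automaton $G=(X,E,\alpha,X_0)$ with a live language $\mathcal L(G)$. Agent $a_i$, $1\le i\le N$, has sensors for the events in $E_i\subseteq E$. Put $E_o=\bigcup_iE_i$. The fault event $f$ is not in $E_o$.

We write $\epsilon$ for the empty word, $P_F$ for the projection that erases the events outside $F$, and $\Gamma^{\le d}$ for the words of length at most $d$ over $\Gamma$. For a deadline $K\in\mathbb N$, let $\Delta(s)=-1$ if $s$ is fault-free. Otherwise $\Delta(s)$ is the number of events after the first $f$, truncated at $K$.

The *budget* of $a_i$ is a nonempty family $\Theta_i\subseteq2^{E_i}$ of event sets that it may monitor, given by a list or a Boolean formula. The choice $\Theta_i=2^{E_i}$ imposes no restriction. Let $\kappa$ denote the total size of $G$ and the budgets.

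Our lower bounds need only *selector budgets*. There, the sets $E_i$ are disjoint, and each is partitioned into a set $B_i$ of permanently monitored events and several *sensors*. The agent monitors $B_i$ and exactly one sensor.

### A. Illustrative example

**Example 1** (A delay that cannot be waited out). An air conditioner starts in heating or cooling mode, signalled by $m^0$ or $m^1$. A fault in mode $b$ produces a single transient symptom $z^b$. With an unobservable idle event $\iota$, the language consists of the prefixes of
$$m^b\iota^k\quad\text{and}\quad m^b\,\iota\,f\,z^b\,\iota^k\qquad(b\in\{0,1\},\ k\in\mathbb N).$$
Agent $a_2$ sees the mode. If $a_1$ monitors both symptoms, it diagnoses the fault within one step at any delay.

Suppose that $a_1$ can monitor only one symptom at a time. If messages take at most two steps, it learns the mode before the fourth event and selects the right sensor. If they may take three steps, it can miss the symptom, and no deadline is achievable. □

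## III. Distributed Sensor Activation

### A. Distributed Observation

Every observation is broadcast with a timestamp, and a message from $a_j$ reaches $a_i$ within $d_{ji}$ steps. In [1], $d_{ji}=\lceil|a_ia_j|/T\rceil$, where $|a_ia_j|$ is a distance in the network. Here the $d_{ji}$ are arbitrary natural numbers with $d_{ii}=0$. Put $d=\max\{1,\max_{j,i}d_{ji}\}$.

**Definition 1** (Scenario). A *scenario* is a path of $G$ from $X_0$, with string $s=e_1\cdots e_n$, together with a *schedule* of integer lags satisfying
$$\ell_{ji}(0)=0,\qquad 0\le\ell_{ji}(t+1)\le\min\{\ell_{ji}(t)+1,\ d_{ji}\}.\tag{1}$$

After step $t$, agent $a_i$ has received what $a_j$ sent up to step $t-\ell_{ji}(t)$. We say that $a_i$ is *frozen at* $t_i$ if $\ell_{ji}(t)=\max\{0,t-t_i\}$ for all $j\ne i$. In the setting *without communication*, the only schedule freezes every agent at $0$.

After step $t\ge0$, agent $a_i$ selects $\theta_i(t)\in\Theta_i$. The next event is sensed by the agents in
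$$J_{t+1}=\{j: e_{t+1}\in\theta_j(t)\}.$$
The *storage word* $v_i(t)$ lists, in order of occurrence, the events $e_{t'}$ such that $t'\le t-\ell_{ji}(t)$ for some $j\in J_{t'}$. Thus timestamps reveal order and remove duplicates, but do not reveal step numbers. Agent $a_i$ *acts* at step $t$ if $v_i(t)\ne v_i(t-1)$.

A *policy* $\Omega=(\Omega_i)_i$ determines $\theta_i(t)$ from the information of $a_i$ after step $t$. We consider three kinds of information.

- *Storage:* the word $v_i(t)$.
- *History:* the sequence $v_i(0),\dots,v_i(t)$ with repetitions removed.
- *Report:* the record of $a_i$, defined next.

The *items* of a scenario are the sensed occurrences, labelled by their events, and the acts, labelled by their agents. Each is stamped with its step. An act of $a_i$ at step $t$ *holds* the occurrences in $v_i(t)$, and the acts of each $a_j$ at steps $t'<t$ with $t'\le t-\ell_{ji}(t)$.

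The *record* of $a_i$ consists of its latest act and all items reachable from it through the holding relation. It retains the labels, the holding relation and the order of the stamps, but not their values. Before the first act it is empty. This describes agents that broadcast all they have whenever they act. Anything computed at acts, from the observations and reports then held, is a function of the record.

Each kind of information determines the preceding one. Hence storage policies are history policies, and history policies are report policies. Without communication, all three kinds amount to the word that the agent has sensed.

### B. $K$-solutions

**Definition 2** ($K$-solution). A policy is a *$K$-solution* if there are alarm maps, from the information of each agent to $\{0,1\}$, such that:

1. no alarm is raised in a fault-free scenario;
2. in every scenario with $\Delta(s)=K$, some agent raises an alarm at some step.

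**Definition 3** (Minimality). Write $\Omega'<\Omega$ if $\theta_i'(t)\subseteq\theta_i(t)$ for all scenarios, agents and steps, with at least one strict inclusion. A $K$-solution $\Omega$ is *minimal* in its class if the class contains no $K$-solution $\Omega'<\Omega$.

Definition 2 extends the property verified in [1]. To recall that property, let $N=2$ and $d_{12}=d_{21}=\lceil|a_1a_2|/T\rceil$. Let $\zeta_i(s)$ be the set of prefixes of $s$ that contain every occurrence of an event of $E_o\setminus E_i$ in the first $|s|-d_{12}$ steps. The language is *$K^T$-codiagnosable* if, for each $s$ with $\Delta(s)=K$, there is an $i$ such that no fault-free $s'\in\mathcal L(G)$ satisfies
$$P_{E_i}(s')=P_{E_i}(s),\qquad P_{E_o}(\zeta_i(s'))\cap P_{E_o}(\zeta_i(s))\neq\emptyset.\tag{2}$$

**Proposition 1.** In this setting, let $\Theta_i=\{E_i\}$. The unique storage policy is a $K$-solution if and only if $\mathcal L(G)$ is $K^T$-codiagnosable.

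*Proof.* The possible storage words of $a_i$ after $s$ are the words $P_{E_o}(r)P_{E_i}(r')$ with $s=rr'$ and $r\in\zeta_i(s)$. Without changing the word, we may take $r$ to be empty or to end in $E_o\setminus E_i$. It follows that (2) holds exactly when $s$ and $s'$ have a storage word in common. If the language is $K^T$-codiagnosable, it therefore suffices to raise alarms on the words that occur in no fault-free scenario.

Conversely, let the property fail at $s$. For each $i$, choose a word $v_i$ that $s$ shares with a fault-free string, and realize it on both strings by freezing $a_i$. The storage word of a frozen agent grows at its end, one letter at a time. So every word that $a_i$ stores along $s$ also occurs along the fault-free string, and neither agent can raise an alarm. ∎

## IV. Synthesis of Distributed Sensor Activation Policies

Throughout this section, the class is that of storage policies or that of report policies.

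### A. Window Automaton

We shall code information values by words over a finite alphabet $\Gamma$. Put $\Lambda=\prod_i(\Theta_i\times\{0,1\})$. A policy with alarm maps is then given by a *labelling* $\lambda:\Gamma^*\to\Lambda$: an agent $a_i$ whose information has code $w$ uses the $i$th component of $\lambda(w)$.

A *table* is a map $\tau:\Gamma^{\le d}\to\Lambda$. The table of $\lambda$ at $u$ is $\lambda_u(y)=\lambda(uy)$.

A *window automaton* has a finite set $Q$ of states, each fault-free or faulty, and initial states $Q_0$. Its transitions have the form $q\xrightarrow{\theta/\gamma}q'$, with $\theta\in\prod_i\Theta_i$ and $\gamma\in\Gamma\cup\{\epsilon\}$. It also has maps $\mathrm{on}(q,\tau)\in\prod_i\Theta_i$ and $\mathrm{al}(q,\tau)\in\{0,1\}$. A *$\lambda$-path* is a sequence of pairs $(u_t,q_t)$ with $u_0=\epsilon$, $q_0\in Q_0$ and
$$q_t\xrightarrow{\ \mathrm{on}(q_t,\lambda_{u_t})/\gamma\ }q_{t+1},\qquad u_{t+1}=u_t\gamma.\tag{3}$$
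We call $u_t$ the *settled word*.

**Lemma 1.** One can construct $\Gamma$, an injective coding of each agent's information values, and a window automaton with the following properties. For every $\lambda$, the $\lambda$-paths correspond one-to-one to the scenarios, and along corresponding ones:

- $q_t$ is faulty exactly when $f$ has occurred;
- $\mathrm{on}(q_t,\lambda_{u_t})=(\theta_i(t))_i$;
- the first step with $\mathrm{al}(q_t,\lambda_{u_t})=1$ is the first step with an alarm.

Moreover, $|Q|,|\Gamma|\le2^{\mathrm{poly}(\kappa+d)}$. For storage policies with $N$ and $d$ fixed, both are polynomial in $\kappa$.

*Proof.* *Storage policies.* Take $\Gamma=E_o$, and let $u_t$ list the events sensed by some agent at steps up to $t-d$. The state $q_t$ contains the state of $G$, the fault flag, the current lags, and a *window* holding $(e_{t'},J_{t'})$ for the last $d$ steps. The window is initially blank.

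Every occurrence in $u_t$ has reached every agent. Hence
$$v_i(t)=u_t\,y_i(q_t),\qquad |y_i(q_t)|\le d,\tag{4}$$
where $y_i(q_t)$ is determined by the window and the lags. The maps on and al read the decision of $a_i$ from $\tau(y_i(q))$.

A transition chooses a transition of $G$ and new lags satisfying (1). It computes $J_{t+1}$ from $\theta$ and shifts the window. It outputs the event leaving the window if that event was sensed, and $\epsilon$ otherwise.

*Report policies.* Let $R$ be a set of items closed under holding. Code it by one letter for each stamp present in $R$, in increasing order. The letter lists the labels of the items of $R$ with that stamp. For each act among them, it also lists the items of $R$, with the same or an earlier stamp, that the act does *not* hold.

An act at step $t$ holds every item stamped $t-d$ or earlier. A listed item therefore lies in the current letter or in one of the preceding $d-1$ letters. Name it by its offset and by one of $N+1$ types: the occurrence, or the act of a given agent. This gives
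$$|\Gamma|\le(|E|+1)\big(1+2^{d(N+1)}\big)^N.$$
Two records of $a_i$ are equal exactly when their codes are equal.

Let $u_t$ be the code of all items stamped $t-d$ or earlier. A record created at step $t$ contains all these items, and a letter depends only on items with the same or earlier stamps. So the code of that record is $u_ty_i$ with $|y_i|\le d$.

The state $q_t$ contains the state of $G$, the fault flag and the previous selections. Its window holds the event, the sensing agents, the acting agents and the lags of each of the last $2d$ steps. This determines $y_i$ for every acting agent. Indeed, stamps do not increase along the holding relation, so the window determines which items stamped after $t-d$ belong to the record. The items that they fail to hold are stamped after $t-2d$. Likewise, the window determines the letter, if any, for the stamp $t+1-d$, which is the next output.

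Transitions are as before. The agents acting at step $t+1$ are computed from the window, $J_{t+1}$ and the new lags. In on and al, an acting agent consults $\tau(y_i)$, and at step $0$ every agent consults $\tau(\epsilon)$. The other agents keep their selections. They cannot raise a first alarm, because their information has not changed.

In both cases, correctness follows by induction on $t$, and the size bounds follow by counting. ∎

**Example 2** (The settled word is not known). Take storage policies in Example 1, with $d=2$ and zero lags. Both agents store $m^0$ after the string $m^0$, and also after $m^0\iota\iota$. The settled words are $\epsilon$ and $m^0$, respectively. The same decision is thus looked up once as $\lambda_\epsilon(m^0)$ and once as $\lambda_{m^0}(\epsilon)$. □

Tables therefore cannot be chosen independently. We say that $\tau'$ is a *$\gamma$-shift* of $\tau$ if $\tau'(y)=\tau(\gamma y)$ whenever $|y|<d$.

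**Lemma 2.** A family $(\tau_u)_{u\in\Gamma^*}$ is the family of tables of a labelling if and only if $\tau_{u\gamma}$ is a $\gamma$-shift of $\tau_u$ for all $u$ and $\gamma\in\Gamma$.

*Proof.* Necessity is clear. For sufficiency, put $\lambda(u)=\tau_u(\epsilon)$. Induction on $|y|<d$ gives $\tau_u(\gamma y)=\tau_{u\gamma}(y)=\lambda(u\gamma y)$. ∎

### B. Synthesis of $K$-solutions

A policy is *finite-state* if its labelling, alarms included, is computed by a Moore machine reading the code. Let $K_{\min}\in\mathbb N\cup\{\infty\}$ be the least $K$ for which the class contains a $K$-solution. A $K$-solution then exists exactly when $K\ge K_{\min}$.

**Theorem 1.** For storage policies and for report policies, with any number of agents, $K_{\min}$ is computable in time $2^{2^{\mathrm{poly}(\kappa+d)}}$. If it is finite, a finite-state $K_{\min}$-solution is computable within the same bound. For storage policies with $N$ and $d$ fixed, the time is $2^{\mathrm{poly}(\kappa)}$.

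*Proof.* Given a table $\tau$, a *move* is a transition $q\xrightarrow{\mathrm{on}(q,\tau)/\gamma}q'$ with $\mathrm{al}(q,\tau)=0$. It is *silent* if $\gamma=\epsilon$. Let $\mathrm{cl}_\tau(\Pi)$ be the closure of a set $\Pi$ under silent moves. For $\gamma\in\Gamma$, let $\mathrm{post}_{\tau,\gamma}(\Pi)$ be the set reached from $\mathrm{cl}_\tau(\Pi)$ by one move with output $\gamma$.

*Step 1: a given deadline.* Attach to each state a counter $k\in\{-1,\dots,K\}$, which moves update as $\Delta$ does. Call $(q,k)$ *bad* for $\tau$ if
$$[k=-1\text{ and }\mathrm{al}(q,\tau)=1]\quad\text{or}\quad[k=K\text{ and }\mathrm{al}(q,\tau)=0].$$
A pair $(\tau,\Pi)$ is *safe* if $\mathrm{cl}_\tau(\Pi)$ has no bad element. For a labelling $\lambda$, define
$$\Pi_\epsilon=Q_0\times\{-1\},\qquad\Pi_{u\gamma}=\mathrm{post}_{\lambda_u,\gamma}(\Pi_u).$$
Then $\mathrm{cl}_{\lambda_u}(\Pi_u)$ is the set reached with settled word $u$ and no earlier alarm. By Lemma 1, $\lambda$ satisfies Definition 2 exactly when all pairs $(\lambda_u,\Pi_u)$ are safe.

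Moves do not depend on $k$, and the update of $k$ is monotone. For a faulty state, badness is monotone in $k$. We may therefore keep only the largest counter for each $q$, as in the centralized case [8]. This leaves at most $(K+3)^{|Q|}$ sets $\Pi$.

> **Algorithm 1** (Existence of a $K$-solution).
> 1. Let $\mathcal W$ be the set of safe pairs.
> 2. Delete $(\tau,\Pi)$ if, for some $\gamma\in\Gamma$, no $\gamma$-shift $\tau'$ of $\tau$ has $(\tau',\mathrm{post}_{\tau,\gamma}(\Pi))\in\mathcal W$. Repeat until nothing changes.
> 3. Accept if $(\tau,\Pi_\epsilon)\in\mathcal W$ for some $\tau$.

If $\lambda$ satisfies Definition 2, none of its pairs $(\lambda_u,\Pi_u)$ is ever deleted, so the algorithm accepts.

Conversely, suppose it accepts. Fix a suitable $\tau'$ for each pair in $\mathcal W$ and each $\gamma$. This makes $\mathcal W$ a deterministic automaton over $\Gamma$. By Lemma 2, its tables are those of a labelling, and the output $\tau(\epsilon)$ makes it a Moore machine for that labelling. All its pairs are safe, so it is a finite-state $K$-solution.

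*Step 2: a bound on the deadline.* We use the breakpoint construction of [19]. Consider a game with positions $(\tau,\Pi,O)$, where $\Pi,O\subseteq Q$ carry no counters. Let $M$ be the number of positions.

The designer starts at $(\tau,Q_0,\emptyset)$ with a table of its choice. In each round the opponent picks $\gamma\in\Gamma$, and the designer picks a $\gamma$-shift $\tau'$. The new sets are $\Pi'=\mathrm{post}_{\tau,\gamma}(\Pi)$ and
$$O'=\begin{cases}\mathrm{post}_{\tau,\gamma}(O)&\text{if }O\ne\emptyset,\\ \{q\in\Pi':q\text{ is faulty}\}&\text{if }O=\emptyset.\end{cases}$$
The designer loses if some $\mathrm{cl}_\tau(\Pi)$ contains a fault-free state with an alarm, or a cycle of silent moves through faulty states. Otherwise it wins exactly when $O=\emptyset$ infinitely often.

Suppose a $K$-solution exists for some $K$. Under it, a path makes at most $K$ moves from faulty states before an alarm. So there is no reachable faulty silent cycle, and $O$ cannot stay nonempty forever. Playing the tables of the solution wins the game.

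This is a finite Büchi game, so the designer has a positional winning strategy [20]. By Lemma 2, the strategy defines a labelling, and that labelling raises no false alarm. Among any $M+1$ consecutive positions of a play, one has $O=\emptyset$. Otherwise the opponent could repeat a cycle on which $O\neq\emptyset$.

Take a path that continues without alarm after a fault. Let $\pi_0,\pi_1,\dots$ be the positions of its successive settled words, starting just after the fault. Some $\pi_j$ with $j\le M$ has $O=\emptyset$. The path enters each later position in a state belonging to $O$. Hence it outputs at most $2M$ letters after the fault. It makes fewer than $|Q|$ consecutive silent moves, and so fewer than
$$K^*=(2M+1)|Q|$$
moves after the fault in total. The labelling is therefore a $K^*$-solution.

*Step 3: running time.* Run Algorithm 1 for $K=0,\dots,K^*$, and return $\infty$ if it never accepts. There are $|\Lambda|^{|\Gamma^{\le d}|}$ tables. Thus $\log M$, $\log K^*$ and the logarithm of the number of pairs are polynomial in $\kappa$, $|Q|$ and $|\Gamma^{\le d}|$. Both time bounds follow from Lemma 1. ∎

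**Remark 1** (Relation to delayed sharing). A table resembles the prescription issued by the fictitious coordinator of [12]. That coordinator knows only what all agents know, so each agent can simulate it. Here the agents cannot in general determine $u_t$. The shift condition makes this unnecessary, because every way of splitting a code as $uy$, with $|y|\le d$, gives the same decision.

**Remark 2** (Bounded storage). An observation first stored at step $t$ is stamped $t-d$ or later. Under a finite-state storage policy, an agent therefore needs only its last $d$ stored entries and the state of the Moore machine before them.

### C. Minimal Policies

Switching off one sensor can change all later information of all agents. We therefore compare two policies only up to their first disagreement in each scenario.

We use Rabin's basis theorem [20], [21]: if a formula of monadic second-order logic (MSO) over the tree $\Gamma^*$ is satisfied by some labelling with finitely many labels, then it is satisfied by a labelling computed by a Moore machine, and such a machine can be constructed.

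**Theorem 2.** For storage policies and for report policies, and every integer $K\ge K_{\min}$, one can compute a finite-state $K$-solution that is minimal among all policies of the class.

*Proof.* Call a labelling *good* if it satisfies Definition 2. Given $\lambda$ and $\lambda'$, call $(u,q)$ *jointly reachable* if it ends a $\lambda$-path at whose earlier pairs the two labellings give the same value of on. Write $\lambda'\prec\lambda$ if
$$\mathrm{on}(q,\lambda'_u)\subseteq\mathrm{on}(q,\lambda_u)$$
componentwise at every jointly reachable pair, and the two sides differ at some such pair. If the corresponding policies satisfy $\Omega'<\Omega$, then $\lambda'\prec\lambda$. So it suffices to find a finite-state labelling satisfying
$$\lambda\text{ is good, and no good }\lambda'\text{ has }\lambda'\prec\lambda.\tag{5}$$

We first show that (5) is satisfiable. The good labellings form a nonempty subset of the compact space $\Lambda^{\Gamma^*}$. This subset is closed, because every violation is witnessed by a finite path.

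Let $\mathrm{cost}_n(\lambda)$ be the sum of $\sum_i|\theta_i(n)|$ over the finitely many scenarios of length $n$. It depends on finitely many values of $\lambda$. Minimize $\mathrm{cost}_0$ over the good labellings, then $\mathrm{cost}_1$ over the minimizers, and so on. These nested nonempty compact sets have a common element $\lambda$.

Suppose a good $\lambda'$ has $\lambda'\prec\lambda$. Let $n$ be the least length of a scenario at whose end their selections differ. The end of every scenario of length at most $n$ is jointly reachable. Hence the costs agree below $n$, and $\mathrm{cost}_n(\lambda')<\mathrm{cost}_n(\lambda)$. This contradicts the choice of $\lambda$.

Finally, (5) is expressible in MSO. A set of pairs $(u,q)$ is a $Q$-indexed tuple of subsets of $\Gamma^*$. A step (3) depends only on the labels within distance $d$ below $u$, so it is definable. Reachability, with or without counters, and joint reachability are least fixed points of definable steps. Goodness says that no bad element of Step 1 is reachable by moves, and $\lambda'$ is quantified as a tuple of sets. Rabin's basis theorem now gives the machine. ∎

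The time bound of Theorem 1 is not claimed for Theorem 2.

## V. Complexity and Undecidability

All instances constructed below have two agents and selector budgets. They question the agents separately about a tiling, a technique used in [22] and related to [17]. As in Example 1, $\iota$ is an unobservable idle event. A fault is *missed* if every information value along its scenario also occurs in a fault-free scenario.

### A. Encoding Tilings

A *tiling system* consists of a finite set $C$ with $|C|\ge2$, a subset $C_0$, and relations $H,V_0,V_1\subseteq C^2$. A *tiling of width* $w\le\infty$ assigns a tile $\varphi(r,p)\in C$ to each $r\in\{0,1\}^*$ and $0\le p<w$, so that
$$\varphi(\epsilon,0)\in C_0,\qquad(\varphi(r,p),\varphi(r,p+1))\in H,\qquad(\varphi(r,p),\varphi(rb,p))\in V_b$$
wherever the terms are defined.

**Lemma 3.** From a tiling system one can construct in polynomial time an instance, with $K=2|C|-2$, such that:

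(a) If a tiling of infinite width exists, there is a $K$-solution without communication, and a storage $K$-solution for all delay bounds.

(b) If $n\ge1$ and there is a report $K$-solution for $d_{12}=d_{21}\ge2n+K+3$, then a tiling of width $2^n$ exists.

*Proof.* Let $B_i=\{m_i^0,m_i^1,o_i^0,o_i^1\}$, and give $a_i$ the sensors $\{z_i^c\}$ for $c\in C$. Selecting $\{z_i^c\}$ is called *answering* $c$.

For $r=b_1\cdots b_k$, and for $p,p'<2^n$ with binary digits $p_j,p'_j$ (least significant first), put
$$\mu(r)=m_1^{b_1}m_2^{b_1}\cdots m_1^{b_k}m_2^{b_k},\qquad\langle p,p'\rangle=o_1^{p_0}o_2^{p'_0}\cdots o_1^{p_{n-1}}o_2^{p'_{n-1}}.$$
The *tests* are the following strings, for all $n\ge1$.

| Test | String | Allowed answers $(c_1,c_2)$ |
|---|---|---|
| equality | $\mu(r)\langle p,p\rangle$ | $c_1=c_2$, with $c_1\in C_0$ if $(r,p)=(\epsilon,0)$ |
| horizontal | $\mu(r)\langle p,p+1\rangle$ | $(c_1,c_2)\in H$ |
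| vertical | $\mu(r)\,m_1^b\,\langle p,p\rangle$ | $(c_2,c_1)\in V_b$ |

The fault-free strings are the prefixes of tests. An automaton of fixed size recognizes the tests and the condition that applies to each.

After a test, $G$ has one branch for every pair $(c_1,c_2)$ that is not allowed. The branch consists of $f$, all $z_1^c$ with $c\ne c_1$, all $z_2^c$ with $c\ne c_2$, and then $\iota$ forever. It contains exactly $K$ symptoms $z_i^c$. The language is live.

(a) Each agent reads a row and a position from its own events and answers the tile there. After any test, the pair of answers is allowed. It therefore differs from the pair of every branch, so some agent senses a symptom. Symptoms occur only after $f$, and that agent raises an alarm. No message is used.

(b) Fix $n$ and a report solution. For a test $s$, consider schedules that freeze $a_1$ at $t_1$ and $a_2$ at $t_2$, where
$$\max\{0,|s|-2n-2\}\le t_1,t_2\le|s|.$$
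They satisfy (1) until $K$ steps after a fault following $s$. Let $A_i(s;t_1,t_2)$ be the answer of $a_i$ after $s$. We need three facts.

*(i) The pair $(A_1,A_2)$ is allowed.* Otherwise, in the branch for this pair, nothing is sensed or delivered. The records stay as they were after $s$, and the fault is missed.

*(ii) $A_i(s;t,t)$ depends only on the first $t$ events of $s$ and on its later events in $B_i$.* After step $t$, agent $a_i$ acts exactly at its own events. Each such act holds the items stamped up to $t$, its own occurrences so far, and its own earlier acts.

*(iii) For an equality test, the common answer $A(s,t)=A_1(s;t,t)=A_2(s;t,t)$ does not depend on $t$ in the stated range.* This is a chain argument of the kind used in [16]. Suppose $e_{t+1}\in B_1$; the other case is symmetric. Freeze the agents at $(t,t+1)$.

Agent $a_1$ has the same record as under $(t,t)$, since it holds nothing from $a_2$ stamped after $t$. Agent $a_2$ has the same record as under $(t+1,t+1)$, since the act of $a_1$ at step $t+1$ holds the same items under both schedules. By (i),
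$$A(s,t)=A_1(s;t,t+1)=A_2(s;t,t+1)=A(s,t+1).$$

Now define $\varphi(r,p)=A(\mu(r)\langle p,p\rangle,2|r|)$. The origin condition follows from (i). The horizontal condition follows from (i) and (ii).

For the vertical test $s=\mu(r)m_1^b\langle p,p\rangle$, put $t=2|r|$. By (ii) and (iii),
$$A_2(s;t,t)=\varphi(r,p),\qquad A_1(s;t,t)=A(\mu(rb)\langle p,p\rangle,t)=\varphi(rb,p).$$
Fact (i) gives the vertical condition. ∎

We next give the usual encoding of computations by tiles. Consider an alternating Turing machine that starts at cell $0$ of a blank one-way tape and never moves off its left end. Every non-rejecting configuration has two moves, numbered $0$ and $1$. The machine *survives* if the existential moves can be chosen so that it never rejects.

**Lemma 4.** From such a machine one can construct a tiling system in polynomial time, with the following properties. If the machine survives, there is a tiling of infinite width. If the head stays below cell $w$ in every computation and there is a tiling of width $w$, the machine survives.

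*Proof.* A *cell* is a tape symbol with a mark. The mark is $\triangleright$, $\triangleleft$, or a *head*, which is a non-rejecting state together with a bit. A tile consists of a flag and three cells whose marks form a factor of a word in $\triangleright^*\,\mathrm{head}\,\triangleleft^*$. If the flag is set, all three symbols must be blank.

The relation $H$ requires equal flags and an overlap of two cells. The set $C_0$ consists of the flagged tiles with the initial state in the middle cell. We put $(c,c')\in V_b$ if the middle cell of $c'$ has the symbol, and the state or absence of a state, that result from the cells of $c$ in one step. In that step a universal state makes move $b$, and an existential state makes the move given by its bit.

A surviving strategy gives a tiling whose rows are its configurations. Flag only row $\epsilon$, and place a blank $\triangleright$-cell at position $-1$.

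Conversely, each row of a tiling of width $w$ spells a word on positions $-1,\dots,w$ with at most one head. Row $\epsilon$ is the initial configuration. If row $r$ is a reachable configuration on $0,\dots,w-1$, its head lies there, so neither outer cell carries a head. Rows $r0$ and $r1$ are then its prescribed successors. No tile contains the rejecting state, so the bits describe a surviving strategy. ∎

### B. Exact Complexity and the Decentralized Limit

**Theorem 3.** For storage policies and for report policies, existence of a $K$-solution is 2EXPTIME-complete when the delay bounds are written in unary. It is 3EXPTIME-complete when they are written in binary. Hardness holds for two agents with selector budgets.

*Proof.* Theorem 1 gives membership.

By [23], a language in 2EXPTIME, respectively 3EXPTIME, is decided by a halting alternating machine in space $2^n$. Here $n$ is polynomial, respectively exponential, in the length of the input $x$. Modify the machine to write $x$ first and to idle forever on acceptance. It survives exactly when $x$ is in the language.

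Apply Lemmas 4 and 3, and set $d_{12}=d_{21}=2n+K+3$. This number has polynomial length in the respective notation. If $x$ is in the language, a storage $K$-solution exists. Otherwise not even a report $K$-solution exists. ∎

The architecture of [1] is meant to become decentralized as $T\to0$. This remains true for sensor activation, but the limit cannot be computed.

**Theorem 4.** Let $G$, the budgets and $K$ be given, and let $d_{ji}=d$ for all $j\ne i$.

(a) In each of the three classes, a $K$-solution exists for every $d$ if and only if one exists without communication.

(b) Existence of a $K$-solution without communication is undecidable, already for two agents with selector budgets.

(c) For storage or report policies, no algorithm computes from $G$, the budgets and $K$ a bound $d_0$ such that solvability for $d_0$ implies solvability for every $d$.

*Proof.* (a) Take a solution without communication. An agent can recover the word it sensed from its storage word. It scans the latter and keeps each letter that its policy monitors after the letters already kept. The same selections and alarms thus give a storage solution for every $d$.

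Conversely, the schedule that freezes every agent at $0$ satisfies (1) for $d$ steps. A solution for $d$ therefore gives local selection and alarm maps that, without communication, satisfy Definition 2 on strings of length at most $d$. These tuples of maps form nonempty closed subsets of a compact product space, decreasing in $d$. Any element of their intersection is a solution without communication.

(b) Apply Lemmas 4 and 3 to a deterministic machine, with both moves equal and halting treated as rejection. If it never halts, there is a solution without communication. If it halts, it uses finite space, so no tiling of width $2^n$ exists for large $n$. Then there is no solution for large $d$, and by (a) none without communication.

(c) Such an algorithm, together with Theorem 1 and (a), would decide the problem in (b). ∎

### C. Unreported Arrival Order

History policies lie between the two classes solved in Section IV. They nevertheless behave differently, because lateness of a message is a private bit that the receiver can keep forever.

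We use Berger's theorem [24]. Given a finite set $C$ and relations $H,V\subseteq C^2$, it is undecidable whether $\mathbb Z^2$ can be tiled with horizontal neighbours in $H$ and vertical neighbours in $V$. By compactness, such a tiling exists if arbitrarily large squares can be tiled.

**Theorem 5.** For every fixed $d\ge2$, existence of a $K$-solution among history policies is undecidable for two agents with selector budgets and $d_{12}=d_{21}=d$.

*Proof.* *Construction.* Given $(C,H,V)$ with $C\neq\emptyset$, put $K=2|C|+1$ and $B_i=\{g_i,h_i,\#_i\}$. Agent $a_i$ has the sensors
$$S_i^{\rm late}=\{x_i^0,x_i^1,\hat x_i\},\qquad S_i^{\rm early}=\{y_i^0,y_i^1,\hat y_i\},\qquad\{z_i^c\}\quad(c\in C).$$
Agent $a_1$ also has $\{\eta^0\}$ and $\{\eta^1\}$. Below, $j$ is the index other than $i$.

The initial state of $G$ fixes a hidden bit $\beta$. The system then runs *rounds*, alternately for $a_1$ and $a_2$. A round for $a_i$ is
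$$g_j\,h_i\,x_i^\beta\,\iota^d\quad(\text{digit }0)\qquad\text{or}\qquad g_j\,h_i\,y_i^\beta\,\iota^d\quad(\text{digit }1).$$
Its third event is the *probe*. Instead of a round for $a_i$, the system may produce one of the following strings and then idle forever:
$$\iota\,h_i,\qquad f\,h_i\,\hat x_i,\qquad g_j\,h_i\,\iota^d\,f\,\hat y_i.\tag{6}$$

After $2n$ rounds for each agent, with $n\ge1$, the digits of $a_i$ code a point $p_i\in\{0,\dots,2^n-1\}^2$. The two coordinates are interleaved, least significant digit first. If $p_2-p_1$ is $(0,0)$, $(1,0)$ or $(0,1)$, the system may produce $\#_1\#_2$. A finite automaton can check this condition. The allowed pairs in the three cases are the diagonal of $C^2$, $H$ and $V$, respectively.

After $\#_1\#_2$, there is a branch for each pair $(c_1,c_2)\in(C\cup\{\bot\})^2$ that is not allowed. It consists of $f$, all $z_1^c$ with $c\ne c_1$, all $z_2^c$ with $c\ne c_2$, the event $\eta^\beta$, and then $\iota$ forever.

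*A tiling $\varphi$ gives a solution.* Until it senses $\#_i$, agent $a_i$ selects $S_i^{\rm late}$ if it stores more letters $h_i$ than $g_j$, and $S_i^{\rm early}$ otherwise. At each $h_i$ it notes $1$ if it selects $S_i^{\rm late}$ and $0$ otherwise. These notes are a function of its history.

After $\#_i$, it selects $\{z_i^{\varphi(p)}\}$, where $p$ is the point coded by its notes. There is one exception: if $a_1$ stores a probe, it knows $\beta$ and selects $\{\eta^\beta\}$. An agent raises an alarm on sensing any of $\hat x_i,\hat y_i,z_i^c,\eta^\beta$. These events occur only after $f$.

In the second string of (6), $\hat x_i$ is sensed. In the third, $g_j$ arrives before the fault, so $\hat y_i$ is sensed.

Now consider a final branch. If some probe was sensed, it reached $a_1$ by the end of its round, and $a_1$ senses $\eta^\beta$. If no probe was sensed, the agent concerned selected $S_i^{\rm early}$ in each round with digit $0$, and $S_i^{\rm late}$ in each round with digit $1$. Its notes therefore code $p_i$. The selected pair of tiles is allowed, so it differs from the pair of the branch, and some $z_i^c$ is sensed. All these alarms come within $K$ steps.

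*A solution gives a tiling.* For any sequence of rounds, use the following schedule. In a round for $a_i$ with digit $1$, set $\ell_{ji}=1$ at the step of $g_j$ and $\ell_{ji}=2$ at the step of $h_i$. All other lags are zero. We show by induction on the rounds that no probe is sensed.

In a round with digit $1$, the history of $a_i$ just after $h_i$ is the same as if the system had produced $fh_i$ with zero lags. It must select $S_i^{\rm late}$. Otherwise the second string of (6) would give both agents the same histories as the first, and the fault would be missed. So the probe $y_i^\beta$ is not sensed.

In a round with digit $0$, the history of $a_i$ just after $h_i$ is its history just before $\hat y_i$ in the third string of (6), with zero lags. It must select $S_i^{\rm early}$, or that fault would be missed. So the probe $x_i^\beta$ is not sensed.

Under this schedule, $a_i$ stores $g_i$ and then $h_j$ in every round for $a_j$, whatever the digit. For fixed $n$, its history after $\#_1\#_2$ thus depends only on $p_i$, and not on $p_j$ or $\beta$. Put $A_i(p_i)=c$ if it then selects $\{z_i^c\}$, and $A_i(p_i)=\bot$ if it selects another kind of sensor.

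Suppose $(A_1(p_1),A_2(p_2))$ is not allowed for some tested pair of points. Choose $\beta$ so that $a_1$ has not selected $\{\eta^\beta\}$. In the branch for this pair nothing is sensed, and the fault is missed. Hence all tested pairs are allowed, and $A_1=A_2$ tiles the square of side $2^n$. This holds for every $n$, so $\mathbb Z^2$ can be tiled. ∎

**Remark 3** (The three classes differ). For fixed $d\ge2$, the sets of instances solvable by storage, history and report policies are nested. The outer two are decidable and the middle one is not. Both inclusions are therefore strict.

## VI. Conclusion

With timestamps and bounded delays, distributed dynamic sensor activation is solvable for storage and report policies. The least deadline and minimal finite-state policies can be computed, and the exact complexity of solvability is known. The problem with budgets becomes undecidable if communication is removed, or if agents may use an arrival order that they do not report.

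The positive results assume lossless channels, timestamps that give the true order of events, and agents that switch and transmit only on storing a new observation. Message losses, clock errors, protocols in which a report alone triggers a reply, and long-run average sensing costs are not covered.

## References

[1] J. Wang, S. Baldi, W. Yu, and X. Yin, "Distributed fault diagnosis in discrete event systems with transmission delay impairments," *IEEE Trans. Autom. Control*, 2024; arXiv:2608.06035.

[2] M. Sampath, R. Sengupta, S. Lafortune, K. Sinnamohideen, and D. Teneketzis, "Diagnosability of discrete-event systems," *IEEE Trans. Autom. Control*, vol. 40, no. 9, 1995.

[3] R. Debouk, S. Lafortune, and D. Teneketzis, "Coordinated decentralized protocols for failure diagnosis of discrete event systems," *Discrete Event Dyn. Syst.*, vol. 10, 2000.

[4] S. Tripakis, "Decentralized control of discrete-event systems with bounded or unbounded delay communication," *IEEE Trans. Autom. Control*, vol. 49, no. 9, 2004.

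[5] W. Qiu and R. Kumar, "Distributed diagnosis under bounded-delay communication of immediately forwarded local observations," *IEEE Trans. Syst., Man, Cybern. A*, vol. 38, no. 3, 2008.

[6] D. Thorsley and D. Teneketzis, "Active acquisition of information for diagnosis and supervisory control of discrete event systems," *Discrete Event Dyn. Syst.*, vol. 17, 2007.

[7] F. Cassez and S. Tripakis, "Fault diagnosis with static and dynamic observers," *Fundam. Inform.*, vol. 88, no. 4, 2008.

[8] E. Dallal and S. Lafortune, "On most permissive observers in dynamic sensor activation problems," *IEEE Trans. Autom. Control*, vol. 59, no. 4, 2014.

[9] W. Wang, S. Lafortune, A. R. Girard, and F. Lin, "Optimal sensor activation for diagnosing discrete event systems," *Automatica*, vol. 46, no. 7, 2010.

[10] X. Yin and S. Lafortune, "Minimization of sensor activation in decentralized discrete-event systems," *IEEE Trans. Autom. Control*, vol. 63, no. 11, 2018.

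[11] Y. Hou, C.-Y. Weng, and P. Li, "Minimization of sensor activation in discrete-event systems with control delays and observation delays," arXiv:2303.15706.

[12] A. Nayyar, A. Mahajan, and D. Teneketzis, "Optimal control strategies in delayed sharing information structures," *IEEE Trans. Autom. Control*, vol. 56, no. 7, 2011.

[13] D. Berwanger and A. B. Mathew, "Infinite games with finite knowledge gaps," arXiv:1411.5820.

[14] D. Berwanger, A. B. Mathew, and R. Ramanujam, "A retraction theorem for distributed synthesis," arXiv:1604.07564.

[15] P. Madhusudan, P. S. Thiagarajan, and S. Yang, "The MSO theory of connectedly communicating processes," in *Proc. FSTTCS*, 2005.

[16] J. Y. Halpern and Y. Moses, "Knowledge and common knowledge in a distributed environment," *J. ACM*, vol. 37, no. 3, 1990.

[17] A. Pnueli and R. Rosner, "Distributed reactive systems are hard to synthesize," in *Proc. FOCS*, 1990.

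[18] X. Yin, "Decentralized decision-making for finite-state systems over finite alphabets is undecidable," arXiv:2606.18126.

[19] S. Miyano and T. Hayashi, "Alternating finite automata on ω-words," *Theor. Comput. Sci.*, vol. 32, 1984.

[20] W. Thomas, "Languages, automata, and logic," in *Handbook of Formal Languages*, vol. 3. Springer, 1997.

[21] M. O. Rabin, *Automata on Infinite Objects and Church's Problem*. American Mathematical Society, 1972.

[22] D. S. Bernstein, R. Givan, N. Immerman, and S. Zilberstein, "The complexity of decentralized control of Markov decision processes," *Math. Oper. Res.*, vol. 27, no. 4, 2002.

[23] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer, "Alternation," *J. ACM*, vol. 28, no. 1, 1981.

[24] R. Berger, "The undecidability of the domino problem," *Mem. Amer. Math. Soc.*, no. 66, 1966.
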